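# Sharp Thresholds for Boolean Matrix Completion with Shallow Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of an $n\times n$ matrix that is the Boolean product of two random sparse $n\times r$ factors, given randomly sampled and possibly flipped entries. For every growing rank $r=n^{o(1)}$, we determine the number of entries needed for perfect recovery, including the leading constant. We give a polynomial-time algorithm that recovers both factors once the number of entries exceeds this threshold and a Kesten–Stigum threshold. Below the latter, we prove that polynomials of degree $n^{\Omega(1)}$ predict an entry asymptotically no better than its mean does. For a noiseless matrix in which half of the entries are ones, the two thresholds are $\sqrt{r/\log 2}\,\log n$ and $r/\log 2$ entries per row. The algorithm builds on an idea of Liu and Austern: in a random intersection graph, averaging noisy features over neighbors and thresholding returns the exact features.

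## 1 INTRODUCTION

Many binary data sets are explained by shared attributes. A user likes a film if it has a theme the user cares about, and two people know each other if they share a community. The data matrix is then a Boolean product $M_{ij}=\bigvee_{k\le r}(U_{ik}\wedge V_{jk})$. Boolean matrix completion asks for $M$, and ideally its factors, given a few noisy entries.

The theory of low-rank completion [Candès and Recht, 2009] says little here, because a Boolean product can have real rank exponential in $r$. Ravanbakhsh et al. [2016] proposed a message passing algorithm and found in simulations that it works close to a counting bound, but gave no guarantee. Huleihel et al. [2019] studied the symmetric version as overlapping clustering from same-cluster queries, and described the problem as widely open. For random factors with $s=O(\sqrt r)$ ones per row, they showed that $O((r/s)^2\log n)$ chosen entries per row determine all overlap sizes. Their factorization step takes time exponential in $r$. To our knowledge, neither the number of entries needed at growing rank nor the number needed by efficient algorithms was known.

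Our starting point is a result on graph matching. Liu and Austern [2025] consider a random intersection graph whose sparse binary vertex features are observed in Gaussian noise. A neighbor of a vertex is slightly more likely to carry each of that vertex's features. Averaging over the neighbors and thresholding therefore recovers the features exactly.

A Boolean product is the adjacency matrix of a bipartite intersection graph, but in completion no features are observed. We show that noisy features can be built from a spectral estimate that has only a small constant correlation with the truth. Their noise is neither Gaussian nor independent, yet averaging and thresholding still remove it.

### 1.1 Contributions

1. We find the sharp information-theoretic threshold for perfect recovery from random entries. It is of order $(r/s)\log n$ entries per row.
2. We give a polynomial-time algorithm that succeeds above the larger of this threshold and a Kesten–Stigum threshold of order $(r/s)^2$.
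3. We prove a lower bound for low-degree polynomials that matches the second threshold, including its constant.

When entries may be chosen, our method improves the bound of Huleihel et al. by a factor of order $r/s$ and returns the factors in polynomial time.

### 1.2 Limitations

1. The matrix is square, the factors are random with a fixed row weight, and the model parameters are known.
2. The rank is at most a small power of $n$. The information-theoretic upper bound needs $r=n^{o(1)}$.
3. The computational lower bound is a theorem about polynomials. For general polynomial-time algorithms it is only evidence.
4. The results are asymptotic, and we report no experiments.

### 1.3 Related work

Margin-based and one-bit completion [Srebro et al., 2004; Davenport et al., 2014] bound an average error and do not recover Boolean factors. Factors can be recovered efficiently from a fully observed symmetric product, by tensor decomposition [Chen et al., 2022] or by sum-of-squares [Göbel et al., 2025]. We observe a polynomially small fraction of the entries.

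For fixed $r$, our model is a bipartite labelled block model with $\binom rs$ classes. Sharp exact recovery thresholds are known for block models with a bounded number of classes [Abbe and Sandon, 2015; Yun and Proutière, 2016]. Here $\binom rs$ may far exceed $n$. Hopkins and Steurer [2017] obtain weak recovery at a Kesten–Stigum threshold in a mixed-membership model with bilinear edge probabilities.

We borrow several techniques:

- The spectral step is a transition of the kind found by Baik et al. [2005].
- We use three-star moments as in Anandkumar et al. [2014] and decompose them by Jennrich's method [Harshman, 1970].
- Independent batches of entries go back to Gross [2011], and a final local correction is standard [Abbe et al., 2016].
- With exact features as input, averaging and thresholding resembles separate decoding in group testing [Scarlett and Cevher, 2018].
- Lemma 7 follows the spectral approach to stability of intersecting families [Friedgut, 2008].

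The low-degree framework for estimation is due to Schramm and Wein [2022]. Sohn and Wein [2025] obtained sharp thresholds in it by constructing dual certificates, and Chin et al. [2025] treated a growing number of disjoint communities. We follow their dual approach, with a certificate written as an iterated difference of posterior means.

### 1.4 Notations

Rows of $U$ are written $u_i$, and likewise for other matrices. The norm $\|\cdot\|$ is Euclidean or operator norm, and $\circ$ is the entrywise product. Scalars are subtracted from matrices entrywise, and a set of entries is identified with its indicator matrix. The matrix $\Pi$ projects $\mathbb R^r$ onto $\mathbf 1^\perp$. Logarithms are natural. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$. Constants $c,C>0$ may change between lines and may depend on the fixed parameters.

## 2 PROBLEM DEFINITION

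**Definition 1 (Random Boolean product).** Let $\mathcal X$ be the set of vectors in $\{0,1\}^r$ with exactly $s$ ones. The rows of $U,V\in\{0,1\}^{n\times r}$ are independent and uniform on $\mathcal X$, and $M_{ij}=\mathbb 1\{\langle u_i,v_j\rangle\ge1\}$.

**Definition 2 (Noisy and incomplete observation).** The matrix $Y$ is obtained by flipping each entry of $M$ independently with probability $\varepsilon$. Each position belongs to $\Omega$ independently with probability $q$. We observe $\Omega$ and the entries of $Y$ in $\Omega$. The expected number of observations per row is $T=nq$.

*Perfect recovery* means returning $U$ and $V$ up to a common permutation of their columns. This determines $M$. Put

$$p=\frac sr,\qquad \delta=1-2\varepsilon,\qquad \alpha=\mathbb P(M_{ij}=0)=\frac{\binom{r-s}{s}}{\binom rs},\qquad \lambda=\frac{\alpha s}{r-s},$$

$$\rho=\mathbb P(Y_{ij}=1),\qquad \sigma^2=\rho(1-\rho),\qquad I_\varepsilon=1-2\sqrt{\varepsilon(1-\varepsilon)}.$$

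Throughout, $\varepsilon\in[0,1/2)$ is fixed, $c_0>0$ is a small absolute constant, and we assume

$$r\to\infty,\qquad r\le n^{c_0},\qquad 1\le s=O(\sqrt r),\qquad \rho\ge c .$$

The third condition says that a constant fraction of $M$ is zero. The fourth is automatic if $\varepsilon>0$, and means $s\asymp\sqrt r$ if $\varepsilon=0$. It follows that $\lambda\asymp p$ and $\sigma\asymp1$.

## 3 MAIN RESULTS

The two thresholds are

$$T_{\rm inf}=\frac{\log n}{2\lambda I_\varepsilon},\qquad T_{\rm KS}=\frac{\sigma^2}{\delta^2\lambda^2}.$$

Fix $\eta\in(0,1)$ and a large absolute constant $t$. The algorithm uses independent random sets of positions: a main batch $\Omega_0$ of rate $q_0=(1-\eta/4)q$, and $6t+8$ auxiliary batches of rate $q_1=\eta q/(24t+32)$. The rates sum to $q$, so these batches can be simulated inside $\Omega$. Let

$$H=\frac{Y-\rho}{\delta\lambda n}.$$

Each occurrence of $\hat H$ denotes $\Omega'\circ H/q_1$ for a new auxiliary batch $\Omega'$. The algorithm has four steps.

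1. **Spectral estimate.** Form the matrix of the top $r-1$ right singular vectors of $\Omega_0\circ(Y-\rho)$. Multiply it by $\sqrt n$ and zero out its rows of norm above $r^2$. Call the result $F$.

2. **Noisy features.** Change the basis of $F$ using third moments, as specified in Lemma 3, to obtain $Z\in\mathbb R^{n\times r}$.

3. **Message passing.** Let $\operatorname{thr}(x)=\mathbb 1\{x\ge1/2\}$, and let $\operatorname{clip}$ truncate to $[-C_1,C_1]$ for a large constant $C_1$. Compute
$$U^{(0)}=\operatorname{thr}\big(\hat H\operatorname{clip}(Z)\big),\quad V^{(1)}=\operatorname{thr}\big(\hat H^\top(U^{(0)}-p)\big),\quad U^{(1)}=\operatorname{thr}\big(\hat H(V^{(1)}-p)\big).$$

4. **Local correction.** For a large constant $m$, consider the elements of $\mathcal X$ within Hamming distance $m$ of $u^{(1)}_i$. Return the one whose Boolean products with $V^{(1)}$ disagree with the fewest entries of row $i$ in $\Omega_0$. Correct each $v^{(1)}_j$ in the same way using $U^{(1)}$.

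The polynomial-time algorithm omits Step 4 if $r>\log^3n$.

**Theorem 1 (Perfect recovery in polynomial time).** *If $T\ge(1+\eta)\max\{T_{\rm inf},T_{\rm KS}\}$, then perfect recovery is achieved in polynomial time w.h.p.*

Sparsity explains why a weak estimate is enough. An entry of $V$ has variance about $p$, so constant correlation with $V$ corresponds to noise of variance $O(p)$. This is far smaller than the gap between the values $0$ and $1$. Multiplication by $\hat H$ compares the features of a row's observed neighbors with those of its observed non-neighbors, and the threshold rounds away the remaining error.

**Theorem 2 (Information-theoretic threshold).**

*(a) If $r=n^{o(1)}$ and $T\ge(1+\eta)T_{\rm inf}$, then some estimator achieves perfect recovery w.h.p.*

*(b) If $T\le(1-\eta)T_{\rm inf}$, then every estimator returns $M$ with probability $o(1)$, even if it is given $V$.*

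For a position $e$ and $y\in\{0,1\}$, let $A_{e,y}=\mathbb 1\{e\in\Omega,\ Y_e=y\}$. These variables encode all of the data.

**Theorem 3 (Impossibility for low-degree polynomials).** *If $T\le T_{\rm KS}$ and $n$ is large, then every polynomial $f$ of degree $D\le n^{c_0}$ in the variables $A_{e,y}$ satisfies*

$$\mathbb E(f-M_{11})^2\ge\operatorname{Var}(M_{11})-n^{-1/2}.$$

**Remark 1 (Phase diagram).** Take $\varepsilon=0$ and $\alpha\to1/2$. Then $T_{\rm inf}\sim\sqrt{r/\log2}\,\log n$ and $T_{\rm KS}\sim r/\log 2$. The algorithm is statistically optimal up to rank $(\log 2)\log^2n$. At larger ranks a gap opens. Just below $T_{\rm KS}$, low-degree polynomials have vanishing advantage, and just above it the algorithm recovers every entry.

The gap disappears if the learner can choose the positions.

**Corollary 1 (Chosen entries).** *If $r=n^{o(1)}$, then $(1+\eta)nT_{\rm inf}$ nonadaptively chosen entries of $Y$ suffice for perfect recovery in polynomial time w.h.p.*

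**Remark 2 (Same-cluster queries).** In the uniform ensemble of Huleihel et al. [2019], split the elements into two halves. The noisy answers for pairs across the split form our matrix $Y$, so Corollary 1 applies to their problem. Table 1 compares the bounds.

*Table 1: Recovery guarantees.*

| Result | Order of entries per row | Positions | Factors in polynomial time |
|---|---|---|---|
| Huleihel et al. | $(r/s)^2\log n$ | chosen | no |
| Theorem 1 | $(r/s)\log n+(r/s)^2$ | random | yes |
| Theorem 2 | $(r/s)\log n$ | random | no |
| Corollary 1 | $(r/s)\log n$ | chosen | yes |

## 4 OPEN PROBLEMS

Factors with independent Bernoulli entries have rows of unequal weight. This changes the most likely decoding error and removes a symmetry used in Theorem 3. We do not know the sharp thresholds for that model.

It is also open how far beyond $r=n^{c_0}$ the Kesten–Stigum threshold governs efficient recovery, and what the optimal constant is for adaptive queries.

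## References

- Abbe, Bandeira and Hall (2016). Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*.
- Abbe and Sandon (2015). Community detection in general stochastic block models. *FOCS*.
- Anandkumar, Ge, Hsu and Kakade (2014). A tensor approach to learning mixed membership community models. *JMLR*.
- Baik, Ben Arous and Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Candès and Recht (2009). Exact matrix completion via convex optimization. *Found. Comput. Math.*
- Chen, Song, Tao and Zhang (2022). Symmetric sparse Boolean matrix factorization and applications. *ITCS*.
- Chin, Mossel, Sohn and Wein (2025). Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*.
- Davenport, Plan, van den Berg and Wootters (2014). 1-bit matrix completion. *Inf. Inference*.
- Friedgut (2008). On the measure of intersecting families, uniqueness and stability. *Combinatorica*.
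- Göbel, Ruff and Schiller (2025). Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.
- Gross (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*.
- Harshman (1970). Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hopkins and Steurer (2017). Efficient Bayesian estimation from few samples. *FOCS*.
- Huleihel, Mazumdar, Médard and Pal (2019). Same-cluster querying for overlapping clusters. *NeurIPS*.
- Latała, van Handel and Youssef (2018). The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*
- Liu and Austern (2025). Perfect recovery for random geometric graph matching with shallow graph neural networks. *AISTATS*.
- Lovász (1979). On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*.
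- Ravanbakhsh, Póczos and Greiner (2016). Boolean matrix factorization and noisy completion via message passing. *ICML*.
- Scarlett and Cevher (2018). Near-optimal noisy group testing via separate decoding of items. *IEEE J. Sel. Top. Signal Process.*
- Schramm and Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- Sohn and Wein (2025). Sharp phase transitions in estimation with low-degree polynomials. *STOC*.
- Srebro, Rennie and Jaakkola (2004). Maximum-margin matrix factorization. *NeurIPS*.
- Yun and Proutière (2016). Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*.

## A PRELIMINARIES

We use the Hoeffding, Bernstein, Weyl and Davis–Kahan inequalities in their standard forms. Kernels on $\mathcal X$ act on $L^2$ of the uniform probability measure.

**Proposition 1 (Kneser spectrum; Lovász, 1979).** *For $r>2s$, the kernel $\mathbb 1\{\langle u,v\rangle=0\}$ has eigenvalues $(-1)^j\binom{r-s-j}{s-j}/\binom rs$ for $0\le j\le s$. The eigenspace for $j=0$ consists of the constants. The eigenspace for $j=1$ is spanned by the functions $u(k)-p$.*

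**Proposition 2 (Latała et al., 2018).** *Let a symmetric $N\times N$ matrix have independent centered entries on and above the diagonal, uniformly bounded by $o(1/\sqrt{\log N})$. If the variances in each row sum to at most $1+o(1)$, then its norm is at most $2+o(1)$ w.h.p.*

Let $p_j$ be the probability that $j$ given coordinates of a uniform $u\in\mathcal X$ all equal one. Define

$$\nu=p_1-p_2\sim p,\qquad \kappa=\frac{p_1-3p_2+2p_3}{\nu^{3/2}}\sim p^{-1/2},\qquad \phi(u)=\frac{u-p}{\sqrt\nu}.$$

**Proposition 3 (Moments).** *We have $\mathbb E\phi\phi^\top=\Pi$ and $\|\phi\|^2=r-1$. For $a,b,g\perp\mathbf 1$,*

$$\mathbb E\langle a,\phi\rangle\langle b,\phi\rangle\langle g,\phi\rangle=\kappa\sum_ka_kb_kg_k,\qquad \mathbb E\langle a,\phi\rangle^4\le\frac{p\|a\|_4^4+3p^2\|a\|^4}{\nu^2}.$$

*Proof.* For the identities, expand, group terms by which indices coincide, and use that the coordinates sum to zero. For the inequality, $\langle a,u\rangle$ is a sum of $s$ draws without replacement from the coordinates of $a$. Drawing with replacement can only increase the expectation of a convex function of the sum [Hoeffding, 1963, Theorem 4], and gives the stated bound. ∎

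## B AUXILIARY LEMMAS

Let $K(u,v)=\mathbb 1\{\langle u,v\rangle\ge1\}-(1-\alpha)$. By Proposition 1, $K$ annihilates constants, has operator norm $\lambda$, and can be written as

$$K(u,v)=\lambda\big(\langle\phi(u),\phi(v)\rangle+K_2(u,v)\big).$$

The kernel $K_2$ annihilates constants and linear functions. Its operator norm is at most $s/(r-s)\le2p$, and its Hilbert–Schmidt norm is at most $1/\lambda$.

Let $\Phi_U$ and $\Phi_V$ have rows $\phi(u_i)$ and $\phi(v_j)$, and define $R$ by

$$H=\Phi_U\Phi_V^\top/n+R.$$

Then $\mathbb E[nR_{ij}\mid U,V]=K_2(u_i,v_j)$ and $|nR_{ij}|\le Cr$. Also,

$$|H_{ij}|\le C/(pn).\tag{1}$$

For $u,u'\in\mathcal X$, let $J(u,u')$ be the set of $j$ for which $v_j$ intersects exactly one of $u,u'$.

**Lemma 1.** *W.h.p. the following statements hold, as do their versions with rows and columns exchanged.*

*(a) $\|R\|\le\sqrt p$.*

*(b) Every row of $R\Phi_V$ has norm at most $n^{-1/3}$.*

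*(c) The empirical moment tensors of the $\phi(u_i)$ of orders at most four are within $n^{-1/3}$ of their means in Frobenius norm.*

*(d) Every row of $Y$ has $(\rho+o(1))n$ ones.*

*(e) Uniformly over $u\ne u'$, $|J(u,u')|\ge(2-o(1))\lambda n$. If $u,u'$ differ in two coordinates, then $|J(u,u')|=(2+o(1))\lambda n$.*

*Proof.* Expand $\operatorname{tr}(R^\top R)^5$ over closed walks. Walks with distinct vertices contribute at most $\operatorname{tr}K_2^{10}\le(2p)^8/\lambda^2$ in expectation. The others contribute at most $Cr^{10}/n$. The expectation is therefore $O(p^6)$, and Markov's inequality gives (a) with probability $1-O(p)$.

Given $u_i$, each entry in row $i$ of $R\Phi_V$ is an average of $n$ independent centered terms bounded by $Cr^{3/2}$. Hoeffding's inequality and a union bound give (b), and in the same way (c) and (d).

For (e), choose $k$ with $u'(k)=1$ and $u(k)=0$. A uniform $v$ avoids $u$ and contains $k$ with probability exactly $\lambda$. Thus $\mathbb P(j\in J(u,u'))\ge2\lambda$, with equality if $u,u'$ differ in two coordinates. Apply Hoeffding's inequality and a union bound over at most $4^r$ pairs. ∎

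By (c), each column of $U$ has $(1+o(1))pn$ ones, and any two columns share $o(pn)$ ones. The same holds for $V$. By (b) and (c),

$$\text{all rows of } H\Phi_V-\Phi_U \text{ and } H^\top\Phi_U-\Phi_V \text{ have norm } O(n^{-1/4}).\tag{2}$$

## C PROOFS OF THE PERFECT RECOVERY RESULTS

By first discarding observations, we may assume that $T$ equals its lower bound in Theorem 1 or Theorem 2(a). In both cases

$$pT\ge c\log n,\qquad pT/\log r\to\infty,\qquad q\to0.\tag{3}$$

In particular $T\gg\log n$. Hence w.h.p. every row and column of every batch has at most twice its expected size. Unless stated otherwise, we condition on $U,V,Y$ satisfying Lemma 1, so that only the batches and the algorithm's choices are random.

**Lemma 2 (Spectral estimate).** *Under the hypothesis of Theorem 1, w.h.p. all $r-1$ singular values of $B=\Phi_V^\top F/n$ lie in $[c,2]$.*

*Proof.* Let $T_0=nq_0$ and $\beta=\sqrt{T_0/T_{\rm KS}}\ge\sqrt{1+\eta/2}$. Write

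$$X=\frac{\Omega_0\circ(Y-\rho)}{\sigma\sqrt{T_0}}=\beta H+W.$$

The entries of $W$ are independent, centered and bounded by $C/\sqrt{T_0}$, with variances at most $C/n$. By Lemma 1(d), the variances in each row and column sum to $1+o(1)$. Proposition 2, applied to $\mathcal W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}$, gives $\|W\|\le2+o(1)$.

Let the columns of $E$ be an orthonormal basis of $\mathbf 1^\perp$. Put $U_0=\Phi_UE/\sqrt n$, $V_0=\Phi_VE/\sqrt n$ and $\Theta=\operatorname{diag}(U_0,V_0)$. Then $H=U_0V_0^\top+R$ and $\|\Theta^\top\Theta-I\|\le n^{-1/3}$. The entries of $\Theta$ are at most $\sqrt{r/n}$ in absolute value.

Let $\gamma_\ell$ be the $\ell$th moment of the semicircle law on $[-2,2]$. We claim that for each fixed $\ell$, w.h.p.

$$\|\Theta^\top\mathcal W^\ell\Theta-\gamma_\ell I\|=o(1).\tag{4}$$

Only walks that use each of their edges at least twice contribute to $\mathbb E\mathcal W^\ell$. From a given starting vertex, those with $e$ distinct edges and $v\le e$ further vertices contribute $O(n^{v-e}T_0^{e-\ell/2})$ in absolute value. This is $o(1)$ unless $v=e=\ell/2$. In that case the walk is closed and traverses a tree twice. There are $\gamma_\ell$ such shapes, and each contributes $1+o(1)$ by the variance sums. So the symmetric matrix $\mathbb E\mathcal W^\ell-\gamma_\ell I$ has absolute row sums $o(1)$, and hence norm $o(1)$.

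The variance of an entry of $\Theta^\top\mathcal W^\ell\Theta$ is a sum over pairs of walks that share an edge and together use every edge at least twice. Their union is connected, so with $e$ edges it has at most $e+1$ vertices. The variance is therefore $O((r/n)^2n^{e+1}n^{-e})=O(r^2/n)$. Summing over the at most $4r^2$ entries proves (4).

Next we show that the $(r-1)$th singular value of $X$ satisfies

$$\operatorname{sv}_{r-1}(X)\ge\|X-\beta U_0V_0^\top\|+c\beta.\tag{5}$$

The norm on the right is at most $2+o(1)+\beta\sqrt p$. For $\beta\ge10$, (5) follows from Weyl's inequality.

Suppose $\beta<10$. Let $P_j$ be the orthonormal polynomials of the semicircle law, which satisfy $xP_j=P_{j+1}+P_{j-1}$. For a unit vector $a\in\mathbb R^{r-1}$, set

$$x_a=\sum_{j=0}^L\beta^{-j}P_j(\mathcal W)\,\Theta\,(a,a)/\sqrt2.$$

By (4), uniformly in $a$ and up to $o(1)$ errors,

$$\|x_a\|^2=\sum_{j\le L}\beta^{-2j},\qquad x_a^\top\mathcal Wx_a=2\sum_{j<L}\beta^{-2j-1},\qquad \Theta^\top x_a=(a,a)/\sqrt2.$$

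The Rayleigh quotient of $\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ at $x_a$ is therefore

$$\frac{\beta+2\sum_{j<L}\beta^{-2j-1}}{\sum_{j\le L}\beta^{-2j}}+o(1).$$

As $L\to\infty$, the fraction tends to $\beta+1/\beta$ uniformly over our range of $\beta$. It exceeds $2+c$ for some $L=L(\eta)$. The map $a\mapsto x_a$ is linear and injective, so the min–max principle gives (5).

By (5), each unit vector $x$ in the top right singular space of $X$ satisfies $\|U_0V_0^\top x\|\ge c$. This proves the lemma before rows are zeroed. At most $nr^{-3}$ rows are zeroed, and the corresponding rows of $\Phi_V$ have total squared norm at most $nr^{-2}$. Hence zeroing changes $B$ by at most $1/r$ in norm. ∎

We now specify Step 2. Let $\Psi^{(1)},\Psi^{(2)},\Psi^{(3)}$ be three independent copies of $\hat H(\hat H^\top\hat H)^tF$, where every factor uses a new batch. Let $S_2$ and $S_3$ be the symmetrizations of

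$$\frac1n\sum_i\psi^{(1)}_i\otimes\psi^{(2)}_i\qquad\text{and}\qquad\frac1n\sum_i\psi^{(1)}_i\otimes\psi^{(2)}_i\otimes\psi^{(3)}_i.$$

Write $S_3[a]$ for the matrix obtained by contracting $S_3$ with $a$. Draw $\xi\sim\mathcal N(0,I_{r-1})$ and diagonalize

$$\begin{pmatrix}\kappa^{-1}S_2^{-1/2}\,S_3[S_2^{-1/2}\xi]\,S_2^{-1/2}&\xi/\sqrt r\\ \xi^\top/\sqrt r&0\end{pmatrix}.\tag{6}$$

Choose unit eigenvectors with positive last coordinate, delete that coordinate, and stack them as the rows of $\hat Q$. Set $Z=\sqrt\nu\,FS_2^{-1/2}\hat Q^\top$.

**Lemma 3 (Noisy features).** *W.h.p., after a permutation of its columns, every column of $Z$ has squared norm at most $Cpn$, and $HZ=U-p+RZ+o(1)$ entrywise.*

*Proof.* Let $\Psi=H(H^\top H)^tF$. By Lemma 1(b) and (c),

$$(H^\top H)^t=V_0V_0^\top+(R^\top R)^t+O(n^{-1/3})$$

in operator norm. We have $V_0V_0^\top F=\Phi_VB$ and $\|F\|\le\sqrt n$, and the rows of $H$ have norm at most $C/(p\sqrt n)$. With Lemma 1(a) and (2), this gives

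$$\max_i\|\psi_i-B^\top\phi(u_i)\|\le C(p^{t-1}+n^{-1/4}).\tag{7}$$

To compare $S_2,S_3$ with the empirical moments of $\Psi$, replace the copies of $\hat H$ by $H$ one at a time. All these matrices have absolute row and column sums at most $C/p$, and the entries of $F$ are bounded by $r^2$. As a function of the copy being replaced, an entry of either moment before symmetrization is $x^\top\hat Hy/n$. Here $x,y$ are independent of that copy and have entries bounded by $r^{O(t)}$. By (1), the conditional variance is at most $r^{O(t)}/n$. Chebyshev's inequality and a union bound show that w.h.p. every entry changes by $O(n^{-1/4})$ in total.

Combine this with (7), Lemma 1(c) and Proposition 3. For any absolute constant $L$, we can choose $t$ large and then $c_0$ small so that, within $r^{-L}$ in Frobenius norm,

$$S_2=B^\top B,\qquad S_3[a]=\kappa B^\top\operatorname{diag}(Ba)B\quad\text{for all unit }a.\tag{8}$$

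First suppose that (8) is exact. The columns of $Q=B(B^\top B)^{-1/2}$ form an orthonormal basis of $\mathbf 1^\perp$, so $Q_+=[\,Q,\ \mathbf 1/\sqrt r\,]$ is orthogonal. With $g=Q\xi$, the matrix (6) equals $Q_+^\top\operatorname{diag}(g)Q_+$. Its eigenvectors are the rows of $Q_+$, so $\hat Q=Q$ up to a permutation of rows.

Each difference $g_k-g_l$ is $\mathcal N(0,2)$. Hence w.h.p. all eigenvalue gaps exceed $r^{-3}$ and $\|\xi\|\le r$. The eigenvalues of $B^\top B$ are bounded above and below by Lemma 2. By Davis–Kahan, the error in (8) is amplified by at most an absolute power of $r$. For $L$ large, the signs are chosen correctly, and after permuting rows,

$$\|BS_2^{-1/2}\hat Q^\top-\Pi\|\le r^{-5}.$$

Thus $\Phi_U\Phi_V^\top Z/n=\sqrt\nu\,\Phi_U+o(1)=U-p+o(1)$ entrywise. The bound on the columns follows from $\|Z\|\le C\sqrt{\nu n}$. ∎

Call a binary estimate of $U$ or $V$ *rough* if each of its columns has $o(pn)$ errors, uniformly over columns. The next two lemmas adapt the argument of Liu and Austern. In the first, the bound on $\|R\|$ takes the place of independent feature noise.

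**Lemma 4 (First layer).** *W.h.p. $U^{(0)}$ is rough.*

*Proof.* Let $z$ be a column of $Z$. By Lemma 3, an entry is decoded correctly if each of the following three errors is at most $1/10$.

- *Feature noise.* Since $\|Rz\|^2\le Cp^2n$, only $O(p^2n)$ entries of $Rz$ exceed $1/10$ in absolute value.
- *Clipping.* We have $\|z-\operatorname{clip}(z)\|_1\le\|z\|^2/C_1$. By (1), clipping changes each entry of $Hz$ by at most $C/C_1\le1/10$.
- *Sampling.* An entry of $(\hat H-H)\operatorname{clip}(z)$ is a sum of independent centered terms. Each term is at most $C/(pT)$ in absolute value, and the total variance is at most $C/(pT)$. By Bernstein's inequality, the error exceeds $1/10$ with probability at most $2e^{-cpT}$.

The expected total number of sampling failures is at most $2nre^{-cpT}$, which is $o(pn)$ by (3). Markov's inequality completes the proof. ∎

**Lemma 5 (Later layers).** *Fix a rough $\hat U$, and let $\hat V=\operatorname{thr}(\hat H^\top(\hat U-p))$ with a new batch. The rows of $\hat V$ are independent. For each fixed $m\ge1$ and large $n$, a given row has at least $m$ errors with probability at most $e^{-cmpT}$, where $c$ does not depend on $m$. In particular, $\hat V$ is rough w.h.p. The same holds with $U$ and $V$ exchanged.*

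*Proof.* Row $j$ depends only on column $j$ of the batch, which gives independence. By (1), (2) and roughness, $H^\top(\hat U-p)=V-p+o(1)$ entrywise.

Fix a set $S$ of $m$ coordinates and put $w_i=\sum_{k\in S}(1-2V_{jk})(\hat U_{ik}-p)$. If row $j$ is wrong on all of $S$, then

$$\Sigma:=\sum_i(\hat H_{ij}-H_{ij})w_i\ge m/3.$$

A centered Bernoulli($q_1$) variable has log moment generating function at most $q_1a^2e^{|a|}$ at $a$. By (1), for $0<\tau\le1$,

$$\log\mathbb Ee^{\tau pT\Sigma}\le Cq_1\tau^2\sum_iw_i^2e^{C|w_i|}.$$

Rows of $\hat U$ with no one in $S$ have $|w_i|\le mp$. At most $2mpn$ rows have exactly one, and for these $|w_i|\le2$. Only $o(pn)$ rows have more, and for these $|w_i|\le m$. The right side is therefore at most $C\tau^2mpT+o(pT)$.

A small constant $\tau$ gives $\mathbb P(\Sigma\ge m/3)\le e^{-cmpT}$. By (3), a union bound over the at most $r^m$ sets $S$ only changes $c$. Roughness follows from the case $m=1$ and Markov's inequality. ∎

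**Lemma 6 (Local correction).** *Suppose that $r=n^{o(1)}$, that $(1+\eta)T_{\rm inf}\le T=n^{o(1)}$, and that $U^{(0)}$ is rough w.h.p. For a sufficiently large constant $m$, Step 4 returns $U$ and $V$ w.h.p.*

*Proof.* We treat $U$; the argument for $V$ is the same. By Lemma 5 and (3), w.h.p. every row of $U^{(1)}$ has fewer than $m$ errors. So $u_i$ is a candidate, and all candidates lie within distance $2m$ of it.

Condition on $\Omega_0$ and $U^{(0)}$. The rows of $V^{(1)}$ are wrong independently, each with probability at most $n^{-c}$. Row $i$ of $\Omega_0$ has at most $2T$ entries. The probability that at least $m$ of them involve a wrong row of $V^{(1)}$ is at most $(2Tn^{-c})^m\le n^{-2}$. Hence w.h.p., using $V^{(1)}$ in place of $V$ changes every disagreement count by less than $m$.

It remains to show that with the true $V$, each $u_i$ beats every $u'\ne u_i$ within distance $2m$ by more than $2m$. This event does not involve the estimates, so we bound its probability given only $U$ and $V$.

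The margin is a sum of independent terms over $J=J(u_i,u')$. A term equals $1$ with probability $q_0(1-\varepsilon)$, equals $-1$ with probability $q_0\varepsilon$, and is zero otherwise. For $\tau>0$,

$$\mathbb P(\text{margin}\le2m)\le e^{2m\tau}\exp\Big(-q_0|J|\big(1-(1-\varepsilon)e^{-\tau}-\varepsilon e^\tau\big)\Big).$$

The supremum over $\tau$ of the inner bracket is $I_\varepsilon$. By Lemma 1(e), $q_0|J|I_\varepsilon\ge(1+\eta/2-o(1))\log n$. A suitable constant $\tau$ makes the bound $O(n^{-1-\eta/4})$. There are at most $n(r+1)^{2m}=n^{1+o(1)}$ pairs $(i,u')$, so a union bound finishes the proof. ∎

*Proof of Theorem 1.* Lemmas 2–4 show that $U^{(0)}$ is rough. If $r\le\log^3n$, Lemma 6 applies, and Step 4 examines polylogarithmically many candidates per row. Otherwise $pT\ge c/p\ge c\sqrt r\gg\log n$. Then Lemma 5 with $m=1$ shows that $V^{(1)}$ and $U^{(1)}$ are already exact. The other steps are matrix and tensor computations of polynomial size. ∎

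Below $T_{\rm KS}$, we find a rough estimate by searching for nearly all-one rectangles.

**Lemma 7 (Exhaustive search).** *Under (3), a rough estimate of $U$, up to a permutation of columns, can be computed w.h.p. from one auxiliary batch.*

*Proof.* For sets $S,S'\subseteq[n]$ of size $\lfloor pn\rfloor$, let

$$a=\frac{\Phi_U^\top\mathbf 1_S}{n\sqrt p},\qquad b=\frac{\Phi_V^\top\mathbf 1_{S'}}{n\sqrt p}.$$

Both vectors are orthogonal to $\mathbf 1$ and have norm at most $1+o(1)$. If $N_k$ is the support of column $k$ of $U$, then $a_k=|S\cap N_k|/(pn)+o(1)$.

Define the score of $(S,S')$ as $\mathbf 1_S^\top\hat H\mathbf 1_{S'}/(pn)$. Its mean is $\langle a,b\rangle+o(1)$ by Lemma 1(a). By Bernstein's inequality, it deviates from its mean by more than $\zeta\le1$ with probability at most $2e^{-c\zeta^2p^2nT}$. There are at most $e^{Cpn\log r}$ pairs. By (3), w.h.p. all scores equal $\langle a,b\rangle+o(1)$.

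Accept $S$ if its score with some $S'$ is at least $1-\zeta_n$, where $\zeta_n\to0$ slowly enough. For each $k$, the sets closest to the supports of the $k$th columns of $U$ and $V$ have $a_k,b_k=1-o(1)$, and so $\langle a,b\rangle=1-o(1)$. Thus some accepted set is within $o(pn)$ of $N_k$.

Conversely, an accepted set has $\|a\|=1-o(1)$. Apply Hölder's inequality to $\|a\|^2=(n\sqrt p)^{-1}\sum_{i\in S}\langle a,\phi(u_i)\rangle$. With Lemma 1(c) and Proposition 3, this gives

$$\|a\|^8\le\frac pn\sum_{i=1}^n\langle a,\phi(u_i)\rangle^4\le\|a\|_\infty^2\|a\|^2+o(1).$$

Since every $a_k\ge-o(1)$, some $a_k=1-o(1)$. So $S$ is within $o(pn)$ of that $N_k$.

Distinct sets $N_k$ overlap in $o(pn)$ elements. A maximal family of accepted sets with pairwise overlaps below $pn/2$ therefore contains exactly one set for each $k$. ∎

*Proof of Theorem 2(a).* Take $U^{(0)}$ from Lemma 7, run the last two layers and Step 4, and apply Lemma 6. ∎

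*Proof of Corollary 1.* Let $n'=\lceil\sqrt n\rceil$ and read the leading $n'\times n'$ block in full. This costs $O(n)=o(nT_{\rm inf})$ entries. Theorem 1, applied to the block, returns the first $n'$ rows of $U$.

Define the batch rates using $\eta/2$ in place of $\eta$ and $T=(1+\eta/2)T_{\rm inf}$. Replace $H$ by $n/n'$ times its first $n'$ rows, and sample these rows at rate $q_1n/n'$. This costs as much as one auxiliary batch. By Hoeffding's inequality, the columns of $U$ restricted to these rows have $(1+o(1))pn'$ ones and overlaps $o(pn')$, and $H^\top(U-p)=V-p+o(1)$ still holds. These facts and (1), with $n'$ in place of $n$, are all that the proof of Lemma 5 uses. It therefore gives a rough estimate of $V$.

Lemma 5 on the full matrix turns this into a rough estimate of $U$, and Lemma 6 completes the recovery. Step 4 examines $n^{o(1)}$ candidates per row. W.h.p. at most $(1+\eta)nT_{\rm inf}$ entries are read. ∎

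## D PROOF OF THE INFORMATION-THEORETIC IMPOSSIBILITY RESULT

*Proof of Theorem 2(b).* More observations can only help, so take $T=(1-\eta)T_{\rm inf}$. Reveal $V$ and assume Lemma 1(e). Each row of $M$ then determines the corresponding $u_i$. Given $V$, the $n$ row problems are independent, so the optimal probability of solving all of them is the product of their optimal probabilities.

Consider a row with true value $u$. Fix $u'$ differing from $u$ in two coordinates, and let $J=J(u,u')$. Then

$$a:=q|J|=(1-\eta+o(1))\frac{\log n}{I_\varepsilon}.$$

Let $k=\lfloor a\sqrt{\varepsilon(1-\varepsilon)}\rfloor$. If exactly $k$ flipped and $k$ unflipped entries are observed in $J$, then $u$ and $u'$ have equal posterior probability. Since $k^2=o(|J|)$ and $aq=o(1)$, Stirling's formula shows that this event has probability

$$(1+o(1))\,e^{-a}\frac{(a^2\varepsilon(1-\varepsilon))^k}{(k!)^2}=e^{-aI_\varepsilon+O(\log a)}=n^{-1+\eta+o(1)}.$$

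This includes $\varepsilon=0$, with $0^0=1$.

Whenever an estimate is tied with another candidate, its posterior probability of being wrong is at least its posterior probability of being right. Hence $\mathbb P(\text{the truth is tied})\le2\,\mathbb P(\text{error})$. All rows are therefore correct with probability at most $(1-n^{-1+\eta/2})^n=o(1)$. ∎

## E PROOF OF THE IMPOSSIBILITY RESULT FOR LOW-DEGREE POLYNOMIALS

Here expectations are over the whole model. View positions as edges between rows and columns. A *labelled graph* $G$ is a set of edges, each with one label in $\{0,1\}$. The monomials $A_G=\prod_{(e,y)\in G}A_{e,y}$ with $|G|\le D$ span the polynomials of degree at most $D$.

Write $K_e=K(u_i,v_j)$ for $e=(i,j)$. Put $\rho_1=\rho$, $\rho_0=1-\rho$, $b_1=\delta/\rho_1$ and $b_0=-\delta/\rho_0$. Then

$$\mu_{e,y}:=\mathbb E[A_{e,y}\mid U,V]=q\rho_y(1+b_yK_e),\qquad\sum_y\rho_yb_y^2=\frac{\delta^2}{\sigma^2}.\tag{9}$$

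Let $\mu_G=\prod_{(e,y)\in G}\mu_{e,y}$. We consider only graphs with $\mathbb E\mu_G>0$, since $A_G=0$ almost surely for the others. This class is closed under taking subgraphs. Define

$$\pi(G)=\frac{\mathbb E[K_{11}\mu_G]}{\mathbb E\mu_G},\qquad d(G)=\sum_{G'\subseteq G}(-1)^{|G\setminus G'|}\pi(G').$$

Thus $\pi(G)$ is the posterior mean of $K_{11}$ given only the observations in $G$.

**Lemma 8 (Dual certificate).** *Every polynomial $f$ of degree at most $D$ satisfies*

$$(\mathbb E[fK_{11}])^2\le(1-q)^{-D}\,\mathbb Ef^2\sum_{|G|\le D}d(G)^2\,\mathbb E\mu_G.$$

*Proof.* Let

$$L_{e,y}=A_{e,y}-\frac{\mu_{e,y}\mathbb 1\{e\notin\Omega\}}{1-q},\qquad L_G=\prod_{(e,y)\in G}L_{e,y},\qquad g=\sum_{|G|\le D}d(G)L_G.$$

Given $U$ and $V$, distinct edges are independent, $L_{e,y}$ has mean zero, and $L_{e,y}A_{e,y'}$ has mean $\mathbb 1\{y=y'\}\mu_{e,y}$. Hence $\mathbb E[L_{G'}A_G]=\mathbb 1\{G'\subseteq G\}\mathbb E\mu_G$. For $|G|\le D$, Möbius inversion gives

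$$\mathbb E[gA_G]=\pi(G)\,\mathbb E\mu_G=\mathbb E[K_{11}A_G].$$

So $\mathbb E[fK_{11}]=\mathbb E[fg]$, and by Cauchy–Schwarz it remains to bound $\mathbb Eg^2$.

Terms with different edge sets are conditionally orthogonal. On one edge, the conditional covariance of $(L_{e,0},L_{e,1})$ is

$$\operatorname{diag}(\mu_e)+\frac{\mu_e\mu_e^\top}{1-q}\preceq\frac{\operatorname{diag}(\mu_e)}{1-q},$$

because $\mu_{e,0}+\mu_{e,1}=q$. Take tensor products over each edge set and average over $U,V$. ∎

Add an auxiliary edge $e_0$ between row 1 and column 1, parallel to the edge $(1,1)$ if that edge is present. Permutations of $[r]$ preserve $K$ and act transitively on $\mathcal X$. So if a subgraph meets the rest of $G+e_0$ in at most one vertex, integrating over its other vertices gives a constant, which cancels in $\pi(G)$. It follows that $\pi(G)$ depends only on the edges that lie on a cycle with $e_0$.

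If some edge of $G$ lies on no such cycle, the terms of $d(G)$ cancel in pairs. Also $d(\emptyset)=0$. We may therefore restrict to nonempty $G$ for which $G+e_0$ is a single block.

Such a graph has an ear decomposition. It is a union of $k\ge1$ paths, the first of which joins row 1 to column 1. Each later path has its endpoints on earlier paths and has new interior vertices. Cutting at all endpoints divides $G$ into at most $\min\{3k,D\}$ paths, which we call *segments*. For a segment $P$ with $\ell$ edges, set

$$w_P=\lambda^{\ell-2}\prod_{(e,y)\in P}|b_y|.$$

**Lemma 9.** *For such a graph,*

$$|d(G)|\le2\prod_P16Dw_P,\qquad\mathbb E\mu_G\le\sigma^{-6k}\prod_{(e,y)\in G}q\rho_y.$$

*Proof.* Integrate $\prod_{(e,y)\in P}(1+b_yK_e)$ over the interior vertices of a segment. Since $K$ annihilates constants, the result is $1+\chi_P$, where

$$\chi_P=K^{(\ell)}(x,x')\prod_{(e,y)\in P}b_y.$$

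Here $x,x'$ are the features of the endpoints, and $K^{(\ell)}$ is the kernel of the $\ell$th power of $K$. As $|K|\le1$ and $K$ has operator norm $\lambda\le1$, we have $|\chi_P|\le w_P$.

Each $1+b_yK$ is a Markov kernel with values in $[0,\sigma^{-2}]$. So is their composition $1+\chi_P$. This proves the second bound.

If at least one edge of a segment is deleted, its remaining edges integrate to one. Therefore $d(G)$ is the mixed difference, over $z_P\in\{0,1\}$ for all segments, of

$$h(z)=\frac{\mathbb E\big[K_{11}\prod_P(1+z_P\chi_P)\big]}{\mathbb E\prod_P(1+z_P\chi_P)}.$$

Call $P$ weak if $w_P\le1/(8D)$, and strong otherwise. Fix $z_P\in\{0,1\}$ for the strong segments. Their product is a nonnegative weight with positive mean.

Let the weak variables be complex, with $|z_P|\le1/(4Dw_P)$. The product of the weak factors is then within $e^{1/4}-1<0.3$ of one. Hence $h$ is analytic on this polydisc, and $|h|\le1.3/0.7<2$.

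The mixed difference in the weak variables is the integral of the mixed derivative over the unit cube. Cauchy's estimate with radii $1/(8Dw_P)$ bounds it by $2\prod_{P\text{ weak}}8Dw_P$. Differencing in each strong variable costs a further factor of $2\le16Dw_P$. ∎

*Proof of Theorem 3.* Let $\Gamma=256D^2/(\sigma^2\lambda^4)$, so that $1\le\Gamma\le CD^2r^4$. Fix an unlabelled graph with $k$ ears and $e$ edges. By Lemma 9 and (9), the sum of $d(G)^2\,\mathbb E\mu_G$ over its labellings is at most

$$4\Gamma^{3k}\Big(\frac{q\delta^2\lambda^2}{\sigma^2}\Big)^{e}=4\Gamma^{3k}\Big(\frac{T}{nT_{\rm KS}}\Big)^{e}\le4\Gamma^{3k}n^{-e}.$$

An ear has at most $4D^2$ choices of endpoints, at most $D$ choices of length $\ell$, and at most $n^{\ell-1}$ choices of interior vertices. Consequently, for small $c_0$,

$$\sum_{|G|\le D}d(G)^2\,\mathbb E\mu_G\le4\sum_{k\ge1}\Big(\frac{4D^3\Gamma^3}{n}\Big)^k\le\frac{CD^9r^{12}}n\le\frac12n^{-1/2}.$$

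Since $q\le Cr^2/n$, we have $(1-q)^{-D}\le2$. Apply Lemma 8 to $f_0=f-\mathbb EM_{11}$, and note that $K_{11}=M_{11}-\mathbb EM_{11}$. This gives

$$\mathbb E(f-M_{11})^2\ge\operatorname{Var}(M_{11})+\mathbb Ef_0^2-2n^{-1/4}\sqrt{\mathbb Ef_0^2}\ge\operatorname{Var}(M_{11})-n^{-1/2}.\qquad∎$$
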